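\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{How much can first place count in a voting method without favorite betrayal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A voting method satisfies the Strong Favorite Betrayal Criterion (SFBC) if every voter always has an optimal ballot with her sincere favorite alone in first place. Small stated that the linear SFBC methods consisting of one ``Type 1 stage'' are point systems with equal points for first and second place. We show that this statement fails for four or more candidates, and we prove results that replace it without assuming linearity or any stage structure. With strict ballots, a monotonic SFBC method that depends only on the fraction of voters placing each candidate in each position treats first and second place alike, outside a set of measure zero. In other methods first place can be decisive: for any number of candidates, a simple SFBC method elects every candidate who is ranked above each rival by more than two thirds of the voters. Under a two-sided form of monotonicity this quota is optimal, even for first-place votes, and we determine exactly which families of coalitions can be decisive. For three candidates and strict ballots we describe, up to ties, all monotonic SFBC methods that meet Small's other criteria, linear or not. Without monotonicity, Small's criteria allow a first-place quota that tends to one half as the number of candidates grows.
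\end{abstract}

\tableofcontents

\section{Introduction}

By the theorem of Gibbard and Satterthwaite, a non-dictatorial ranked voting method with at least three possible winners sometimes rewards an insincere ballot \cite{gibbard,satterthwaite}. One can still hope to confine the insincerity to the lower part of the ballot, so that nobody has to put a compromise candidate in first place. Small \cite{small} studied this requirement in the following form.

\begin{definition}
A method satisfies the \textbf{Strong Favorite Betrayal Criterion} (SFBC) if, whatever a voter's strict preference order and whatever the other ballots, the best outcome available to her can be obtained with a ballot that ranks her favorite alone in first place.
\end{definition}

Electing the candidate with the fewest last places satisfies SFBC, but only because that method ignores the order of the top two candidates on each ballot. The natural question is whether this is unavoidable. Small considered methods defined by linear inequalities, broke them into stages, and sorted the stages into four types. His main result \cite[Theorem 9]{small} states that a stage of Type 1 which satisfies SFBC and five background criteria is a point system, and that it gives equal points to first and second place.

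Most other work concerns the weaker criterion in which a voter may have to rank a compromise \emph{equal} to her favorite. Smith and Ossipoff survey the methods that satisfy it \cite{survey}. For strict rankings, Simmons and Smith found a conflict with immunity to clones \cite{simmons}. Recently Lieberman and Jones showed that a number of multiwinner rules all reward favorite betrayal \cite{lieberman}. We know of no classification of SFBC methods later than \cite{small}.

To measure how much first place counts, we say that a method has \textbf{quota} $q$ if a candidate wins whenever more than a fraction $q$ of the voters rank that candidate alone in first place. This measure comes from Baharad and Nitzan \cite{baharad}; see also \cite{kondratev}. With $m$ candidates, the least quota of the Borda count is $(m-1)/m$. A method that ignores the order of the top two has no quota below $1$.

We first show that both conclusions of Small's theorem fail for $m\ge4$ (Theorem \ref{thm:type1}), so that different hypotheses are needed. We then prove four results.

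\begin{enumerate}
\item With strict ballots, first and second place are interchangeable, outside a set of measure zero, in \emph{every} monotonic SFBC method that depends only on the fraction of voters placing each candidate in each position (Theorem \ref{thm:position}). This extends the equal-points conclusion from point systems to arbitrary, possibly nonlinear, monotonic rules using those fractions.

\item For every $m\ge3$, some SFBC method meets all five of Small's criteria and elects any candidate who is ranked above each rival by more than $2/3$ of the voters (Theorem \ref{thm:twothirds}). It also satisfies Two-Sided Monotonicity, a property shared by the usual point systems and by the minimax and Copeland methods. No SFBC method with that property has a quota below $2/3$. More generally, we determine which coalitions such a method can make decisive (Theorem \ref{thm:quota}).

\item With three candidates and strict ballots, every monotonic SFBC method meeting Small's criteria other than Linearity is, up to ties, a runoff between the candidates with less than a third of the last places (Theorem \ref{thm:three}).

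\item With strict ballots and no monotonicity requirement, SFBC and Small's five criteria allow a quota that tends to $1/2$ as $m$ grows (Theorem \ref{thm:half}).
\end{enumerate}

\section{Ballot Design}

There are $m\ge3$ candidates and $n$ voters. We consider two ballot formats: all strict rankings, or all rankings with ties allowed. Sections \ref{sec:incentives}, \ref{sec:runoff} and \ref{sec:quota} apply to both. Elsewhere ballots are strict.

We write $a\succ b$ when a ballot ranks $a$ strictly above $b$. ``First'' always means alone in first place. A ballot \emph{begins} $a\succ b$ if $a$ is first and $b$ is alone in second place.

A \emph{profile} lists the ballots of the voters. A \emph{method} assigns one winner to every profile. Tie-breaking is thus part of the method, and SFBC is required at every profile. All of the methods that we construct satisfy SFBC in this exact sense, for every $n$.

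\section{Criteria}

Each theorem will say which of the following criteria it uses. The first five are those of \cite{small}, phrased so that the first four make sense without the fifth.

\begin{enumerate}
\item Anonymity: The winner depends only on the number of ballots of each type.

\item No Turnout Quota: The winner depends only on the vector $\p$ of fractions of voters casting each ballot. We regard $\p$ as a rational point of the unit simplex.

\item Decisiveness: There are disjoint relatively open subsets $R_a$ of the simplex, with dense union, such that $a$ wins at every rational point of $R_a$. These are the \emph{victory regions}, and the remaining points are \emph{ties}.

\item Neutrality: The victory regions can be chosen so that renaming the candidates permutes them accordingly.

\item Linearity: Each victory region is a finite union of sets defined by finitely many strict linear inequalities.

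\item Monotonicity: If a voter raises the winner, leaving the order of the other candidates unchanged, the winner stays the same.
\end{enumerate}

For the last criterion, compare two profiles $P$ and $P'$ of the same voters. A candidate $a$ \emph{loses no ground} from $P$ to $P'$ if, on every ballot, the standing of $a$ against each other candidate (below, equal or above) is at least as good in $P'$ as in $P$. The candidate \emph{gains no ground} if each such standing is at most as good.

\begin{enumerate}
\item[7.] Two-Sided Monotonicity: If $a$ wins at $P$, and from $P$ to $P'$ the candidate $a$ loses no ground while $b\ne a$ gains no ground, then $b$ does not win at $P'$.
\end{enumerate}

This criterion implies Monotonicity. It is much weaker than Maskin's condition \cite{maskin}, which draws the same conclusion with no assumption about $b$. It holds for any method that maximizes a score, with ties broken in a fixed order, provided that a candidate who loses no ground cannot lose score. Point systems with nonincreasing points, minimax and Copeland's method are examples.

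\section{Outline}

Section \ref{sec:incentives} restates SFBC in a form that applies to groups of voters. Section \ref{sec:type1} gives the counterexample for Type 1 stages, and Section \ref{sec:position} proves the general version of the equal-points conclusion. In Section \ref{sec:runoff} we construct runoff methods in which first place matters. Section \ref{sec:quota} shows that they are optimal under Two-Sided Monotonicity, and Section \ref{sec:three} uses them to describe the three-candidate case. Section \ref{sec:half} shows what becomes possible when monotonicity is dropped.

\section{Voter Incentives}\label{sec:incentives}

Suppose that a method satisfies SFBC and that $x$ wins at some profile. Choose a voter and a candidate $k$. The voter might have $k$ as her sincere favorite and, if $x\ne k$, have $x$ as her second choice. Her best available outcome is then $k$ or $x$, so some ballot with $k$ first elects one of them.

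Conversely, suppose that such a ballot always exists. Starting from an optimal ballot and taking $k$ to be the voter's favorite, we obtain an optimal ballot with $k$ first. Since the step can be repeated for one voter after another, we have the following.

\begin{lemma}\label{lem:group}
A method satisfies SFBC if and only if, at every profile and for every candidate $k$, each voter has a ballot with $k$ first that elects $k$ or the current winner. In that case any set of voters can switch to ballots with $k$ first so that the winner is $k$ or the original winner.
\end{lemma}

Now assume Two-Sided Monotonicity as well, and let the winner be one of two distinct candidates $k$ and $x$. After a set of voters has switched as in Lemma \ref{lem:group}, let each of them lift $x$ to stand alone in second place. Neither $k$ nor $x$ loses ground, and no other candidate gains any. No other candidate can therefore win.

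\begin{lemma}\label{lem:pair}
Let a method satisfy SFBC and Two-Sided Monotonicity, and let the winner be $k$ or $x$, where $k\ne x$. Then any set of voters can switch to ballots beginning $k\succ x$ so that the winner is still $k$ or $x$.
\end{lemma}

\section{Type 1 Stages Need Not Be Point Systems}\label{sec:type1}

We recall two notions from \cite{small}. A \emph{stage} consists of one system of linear inequalities sufficient for a candidate to win, together with all systems obtained from it by renaming candidates. The coefficient vector of an inequality has one component for each ballot. It is of \emph{Type 1} for the pair $(a,b)$ if the candidates that appear first on some maximizing ballot are exactly those other than $b$, and the candidates that appear first on some minimizing ballot are exactly those other than $a$. A stage is of Type 1 if all of its vectors are.

Let $m\ge4$. For $c\ne a$, let $\ell_{ac}$ count the ballots on which $a$ is first, or on which $a$ is second and $c$ is not third. Elect the candidate with the largest score
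\[
F(a)=\max_{c\ne a}\ell_{ac},
\]
breaking ties in a fixed order. Apart from ties, this method is the single stage generated by the condition
\[
\ell_{ac}>\ell_{bd}\qquad\text{for all } b\ne a \text{ and all } d\ne b,
\]
with $a$ and $c$ fixed. It satisfies criteria 1--5.

The components of $\ell_{ac}-\ell_{bd}$ lie in $\{-1,0,1\}$, and are at most $0$ when $b$ is first. The value $1$ occurs when $a$ is first and $b$ is last. For $k\notin\{a,b\}$ it also occurs on a ballot $k\succ a\succ e\succ\cdots$ with $e\ne c$, which exists because $m\ge4$. The minimum is treated symmetrically. The stage is therefore of Type 1.

To check SFBC, let $x$ be the winner, choose $k$, and remove one voter's ballot. Any ballot that she then casts adds $0$ or $1$ to each score. If $k\ne x$, take $c$ maximizing $\ell_{xc}$ among the remaining ballots, and let her cast $k\succ x\succ e\succ\cdots$ with $e\ne c$. This adds $1$ to $F(x)$ and nothing to the scores of candidates other than $k$ and $x$, so $k$ or $x$ wins. If $k=x$ and her original first choice was $y\ne x$, let her begin $x\succ y$. This adds $1$ to $F(x)$, and it gives no rival more than her original ballot did. Lemma \ref{lem:group} now gives SFBC.

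Next fix distinct candidates $a,b,d$, and consider a profile consisting of
\begin{itemize}
\item two ballots $b\succ a\succ c\succ\cdots$ for each $c\notin\{a,b\}$,
\item two ballots $d\succ a\succ b\succ\cdots$, and
\item one ballot $b\succ d\succ a\succ\cdots$.
\end{itemize}
The nonzero scores are $F(b)=2m-3$, $F(a)=2m-4$ and $F(d)=3$, so $b$ wins outright. Exchanging the top two candidates on the two ballots headed by $d$ raises $F(a)$ to $2m-2$ and changes no other score. Then $a$ wins outright.

Finally, take $t\ge1$ identical ballots beginning $a\succ b$. Adding one ballot that begins $b\succ d$ elects $b$ outright, and adding instead one that begins $a\succ d$ elects $a$ outright. As $t$ is arbitrary, a point system with these winners must give equal points to first and second place. The previous paragraph rules this out.

\begin{theorem}\label{thm:type1}
For every $m\ge4$ there is a method on strict ballots that satisfies SFBC and criteria 1--5 and consists, apart from tie-breaking, of a single Type 1 stage, but is not a point system. Exchanging first and second places can change its winner between two untied profiles.
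\end{theorem}

The case analysis in \cite[Sections 7.3 and 7.4]{small} works with victory conditions that have one inequality for each rival. The condition above has $m-1$ for each rival.

\section{Position-Based Methods}\label{sec:position}

The \emph{position matrix} $H$ of a profile of strict ballots records in entry $H_{xi}$ the fraction of voters who put $x$ in position $i$. A method is \textbf{position-based} if its winner depends only on $H$. Point systems are position-based, as are the sequences of point systems with thresholds considered in \cite{small}, but we allow any dependence on $H$.

Throughout this section we fix a position-based method satisfying Monotonicity and SFBC. We will show that it treats the first two positions alike. The idea of reading incentives from the normal vectors of boundaries is due to Saari \cite{saari} and Small. Without Linearity, we must first show that normal vectors exist.

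\subsection{Boundaries}

We identify each ballot with its permutation matrix. By K\H{o}nig's theorem, a nonnegative integer matrix whose row and column sums all equal $n$ is a sum of $n$ permutation matrices. Hence every rational doubly stochastic matrix $H$ comes from a profile. Moreover, if $B$ is a ballot, $\varepsilon>0$ is rational and $H-\varepsilon B$ is nonnegative, the profile can be chosen to contain a fraction $\varepsilon$ of voters who all cast $B$.

Let $\Omega$ be the set of doubly stochastic matrices with positive entries. It is open and convex in an affine space of dimension $D=(m-1)^2$. The directions of this affine space form the space $V$ of matrices with zero row and column sums.

Let $e_i(x,y)\in V$ be the change in a ballot when $y$ rises from position $i+1$ to position $i$, passing $x$. Then $e_i(x,y)+e_i(y,z)=e_i(x,z)$. For fixed $a$, the vectors $e_i(x,a)$ with $x\ne a$ and $1\le i<m$ form a basis of $V$. Let $K_a$ be the cone of their nonnegative combinations. Let $V_1$ be the span of all the vectors $e_1(x,y)$. It consists of the matrices in $V$ that vanish outside the first two columns.

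Suppose that $a$ wins at a rational $H\in\Omega$, and that $H'\in(H+K_a)\cap\Omega$ is rational. For a suitable large $n$, we can go from $H$ to $H'$ in steps $e_i(x,a)/n$ while staying close enough to the segment to remain in $\Omega$. By K\H{o}nig's theorem each step can be realized by one of $n$ voters raising $a$ one place. Monotonicity shows that $a$ wins at $H'$.

Let $A_a$ be the closure in $\Omega$ of the set of rational points where $a$ wins. These sets cover $\Omega$. In the whole affine space, put
\[
U_a=A_a+\operatorname{int}K_a,\qquad \Gamma_a=\partial U_a,\qquad W_a=U_a\cap\Omega .
\]
Every point of $W_a$ lies in $H+\operatorname{int}K_a$ for some rational $H\in\Omega$ where $a$ wins. Thus $a$ wins at every rational point of $W_a$. It follows that the open sets $W_a$ are disjoint and that $A_a=\overline{U_a}\cap\Omega$. The rest of $\Omega$ is the set
\[
T=\Omega\cap\bigcup_a\Gamma_a .
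\]

Suppose that $A_a$ is nonempty, and choose $\kappa\in\operatorname{int}K_a$. Since $m\ge3$, we have $\kappa\notin V_1$. We may therefore use coordinates $(y,t)$ in which $t$ runs along $\kappa$ and $y$ runs over a hyperplane of directions containing $V_1$. The function
\[
\varphi_a(y)=\inf\{t:(y,t)\in U_a\}
\]
is finite, because $A_a$ is bounded, $K_a$ contains no line and $\kappa$ is interior to $K_a$. It is Lipschitz, because $U_a+K_a\subseteq U_a$ and $K_a$ contains a circular cone around $\kappa$. The set $U_a$ is the region strictly above its graph, and $\Gamma_a$ is the graph itself. In particular $T$ has measure zero.

Rademacher's theorem says that a Lipschitz function is differentiable almost everywhere \cite{evans}. Call $H\in T$ \emph{regular} if, for every $x$ with $H\in\Gamma_x$, the function $\varphi_x$ is differentiable at the corresponding point. The points of $T$ that are not regular form a set of $(D-1)$-dimensional Hausdorff measure zero.

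\subsection{Normal Vectors}

Let $H$ be regular. A candidate $x$ with $H\notin\Gamma_x$ has $H\notin A_x$, and so does not win near $H$. For each of the remaining candidates, $U_x$ has an open tangent half-space at $H$. These half-spaces are pairwise disjoint, since the $W_x$ are. Their closures cover $V$, since the $A_x$ cover $\Omega$. There are consequently exactly two of them, and they are opposite.

Call the two candidates $a$ and $c$. There is a nonzero linear form $N$ on $V$ such that, for all small $\varepsilon>0$,
\begin{equation}\label{eq:sides}
H+\varepsilon u\in W_a\ \text{ if } N(u)>0,\qquad
H+\varepsilon u\in W_c\ \text{ if } N(u)<0 .
\end{equation}
This holds uniformly for $u$ in any compact subset of either open half-space. Since $H+K_a\subseteq\overline{U_a}$, we have $N\ge0$ on $K_a$. Extend $N$ linearly to all matrices, so that it can be evaluated on ballots.

Let $k\notin\{a,c\}$. We claim that some ballot with $k$ first maximizes $N$ among all ballots. Otherwise there are a ballot $B$ and a number $\delta>0$ with $N(B')\le N(B)-\delta$ for every ballot $B'$ that has $k$ first. Choose $u\in V$ with $0<N(u)<\delta$. For small rational $\varepsilon$, choose a rational point
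\[
H_\varepsilon=H+\varepsilon u+o(\varepsilon)
\]
of $\Omega$. By (\ref{eq:sides}), $a$ wins at $H_\varepsilon$. As $H$ has positive entries, we can realize $H_\varepsilon$ with a fraction $\varepsilon$ of the voters casting $B$.

By Lemma \ref{lem:group}, these voters can switch to ballots with $k$ first so that $a$ or $k$ wins. If $\bar B$ is the average of their new ballots, the new position matrix is
\[
H+\varepsilon(u-B+\bar B)+o(\varepsilon).
\]
The vectors $u-B+\bar B$ range over a compact set on which $N\le N(u)-\delta<0$. For small $\varepsilon$, (\ref{eq:sides}) then makes $c$ the winner. This contradiction proves the claim.

Take a maximizing ballot with $k$ first. Raise $a$ to second place, and then to first place. Neither move can lower $N$, and $N$ is already maximal, so $N(e_1(k,a))=0$. The same argument with $c$ and $-N$ gives $N(e_1(k,c))=0$. As $k$ ranges over the candidates other than $a$ and $c$, these vectors span $V_1$. Thus at every regular point the boundary is tangent to $V_1$.

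\subsection{First and Second Place Are Interchangeable}

The set of $y$ with $(y,\varphi_a(y))\in\Omega$ is open. We have shown that the derivatives of $\varphi_a$ along $V_1$ vanish almost everywhere on it. Since $\varphi_a$ is Lipschitz, it is constant along $V_1$ within each ball contained in this set.

Now consider a segment in $\Omega$ parallel to $V_1$. Its intersection with $\Gamma_a$ is closed, and by the last paragraph it is also open in the segment. If one endpoint lies in $W_a$, the intersection must be empty, and the whole segment lies in $W_a$. Taking $T$ together with the boundary of $\Omega$ as the exceptional set, we obtain the extension of Small's equal-points conclusion.

\begin{theorem}\label{thm:position}
Let $m\ge3$, and let a position-based method on strict ballots satisfy Monotonicity and SFBC. There is a closed set of measure zero among the doubly stochastic matrices with the following property: any two profiles whose position matrices lie outside this set, and differ only in the first two columns, have the same winner.
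\end{theorem}

The proof did not use Neutrality, Linearity or Decisiveness.

In the other direction, let $t_i(a)$ be the fraction of voters who put $a$ in the top $i$ places. Take any function of $t_2(a),\dots,t_{m-1}(a)$ that is nondecreasing in each argument, and elect the candidate who maximizes it, breaking ties in a fixed order. This method satisfies SFBC. Indeed, lifting the winner to first place, or lifting another candidate $k$ and the winner to first and second place, does not lower the winner's score and raises no rival's score except possibly that of $k$.

\section{Runoff Methods}\label{sec:runoff}

Theorem \ref{thm:position} shows that a monotonic SFBC method must use more than the position matrix if first place is to matter. We will use comparisons between pairs of candidates, arranged so that they are consulted in a runoff only when no third candidate is in contention. Both ballot formats are allowed in this section.

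\subsection{Backers and Duels}

A candidate is \emph{near the top} of a ballot if at most one other candidate is ranked above or equal to that candidate. On a strict ballot this means first or second place. A voter \emph{backs $a$ against $b$} if she ranks $a\succ b$ or has $a$ near the top. Let $S_{ab}$ be the set of these voters. This adapts Venzke's ``tied at the top'' convention \cite{venzke} to the first two places.

Among any three candidates, one who is ranked lowest on a ballot is neither near the top nor above either of the other two. Hence
\begin{equation}\label{eq:empty}
S_{ab}\cap S_{bc}\cap S_{ca}=\emptyset\qquad\text{for distinct } a,b,c .
\end{equation}

If a ballot ranks $a\succ b$, define its \emph{grade} $g(a,b)$ to be $1$ when $b$ is near the top and $2$ otherwise, and put $g(b,a)=-g(a,b)$. Equally ranked candidates have grade $0$. A \emph{duel} between $a$ and $b$ is any rule that picks one of them from the list of the voters' grades $g(a,b)$, such that increasing these grades never changes the choice from $a$ to $b$. Majority rule with a fixed tie-breaking order is one example.

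\begin{definition}
A \textbf{runoff method} has a score $s(a)$ for each candidate, a threshold, and a duel for each pair of candidates. The score $s(a)$ is a function of the sets $S_{ab}$, $b\ne a$, that is nondecreasing under inclusion. A candidate \textbf{qualifies} if the score exceeds the threshold, and we require that at most two candidates qualify at any profile. If two qualify, their duel picks the winner. Otherwise the highest score wins, with ties broken in a fixed order.
\end{definition}

\subsection{Runoff Methods Satisfy SFBC}

Suppose that $a$ wins at $P$, and let $b\ne a$. Suppose that from $P$ to $P'$ the score $s(a)$ does not fall, $s(b)$ does not rise, and no grade $g(a,b)$ falls. We claim that $b$ does not win at $P'$.

If $a$ does not qualify at $P$, then nobody does. In that case $b$ does not qualify at $P'$ and remains behind $a$ in the order of scores, so $b$ loses. If $a$ qualifies at $P$, then $a$ qualifies at $P'$, and $b$ could win only by qualifying and beating $a$ in their duel. But then $b$ also qualified at $P$ and lost the duel there. Since no grade has fallen, $b$ loses it again. This proves the claim.

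The hypotheses of the claim hold whenever $a$ loses no ground and $b$ gains none. This gives Two-Sided Monotonicity. In particular, a voter can move the winner $a$ to first place without changing the outcome.

For $k\ne a$, let a voter switch to the ballot that begins $k\succ a$ and keeps the other candidates in their former order. She now backs $a$ against everyone. Each $b\notin\{k,a\}$ has gained no ground, and her grade $g(a,b)$ is $2$. By the claim, $k$ or $a$ wins. Lemma \ref{lem:group} yields the following.

\begin{theorem}\label{thm:runoff}
With either ballot format, every runoff method satisfies SFBC and Two-Sided Monotonicity.
\end{theorem}

\subsection{The Two-Thirds Method}

Take the score
\[
s(a)=\min_{b\ne a}\frac{|S_{ab}|}{n},
\]
the threshold $2/3$, and majority rule for every duel. Any three sets of more than $2n/3$ voters have a common member, so by (\ref{eq:empty}) at most two candidates qualify. We call this runoff method the \textbf{two-thirds method}.

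Its winner is determined by finitely many linear comparisons of ballot fractions, and the names of the candidates matter only when one of these comparisons is an equality. A candidate ranked above each rival by more than $2n/3$ voters qualifies and wins any duel. We have proved:

\begin{theorem}\label{thm:twothirds}
For every $m\ge3$ and either ballot format, the two-thirds method satisfies SFBC and criteria 1--7. It elects any candidate who is ranked above each rival by more than two thirds of the voters. In particular it has quota $2/3$.
\end{theorem}

With three candidates and strict ballots, the method discards the candidates with more than the average number of last places and takes a majority vote between the rest, apart from ties. That special case is the rule of Kim and Roush \cite{kim}. A comment in the source file of \cite{small} also considers this three-candidate rule, but sets it aside.

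\section{Decisive Coalitions}\label{sec:quota}

We now show that $2/3$ is the best quota under Two-Sided Monotonicity. None of criteria 1--5 is assumed, and the number of voters is fixed. For each candidate $a$, let $\D_a$ be a nonempty family of sets of voters that is closed under taking supersets. We ask when all of these sets can be given the power to elect their candidates.

\subsection{Three Decisive Coalitions Must Intersect}

Consider a method that satisfies SFBC and Two-Sided Monotonicity, and that elects each candidate $a$ whenever the set of voters ranking $a$ first belongs to $\D_a$. Suppose that $a,b,c$ are distinct and that $A\in\D_a$, $B\in\D_b$ and $C\in\D_c$ have no common member.

We can partition the voters into blocs $X_a,X_b,X_c$, possibly empty, that are disjoint from $A,B,C$ respectively. Each $x\in\{a,b,c\}$ then wins whenever all voters outside $X_x$ rank $x$ first. Call a profile \emph{cyclic} if its ballots begin as follows.
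\begin{center}
\begin{tabular}{|c|c|c|}\hline
$X_a$ & $X_b$ & $X_c$\\ \hline
$b\succ c$ & $c\succ a$ & $a\succ b$\\ \hline
\end{tabular}
\end{center}
Say that $x\in\{a,b,c\}$ is \emph{buried} if every voter in $X_x$ ranks $x$ alone in last place.

In a cyclic profile, the standing of $x$ against every other candidate is already prescribed on all ballots outside $X_x$. So, in passing from one cyclic profile to another, $x$ loses no ground if it is buried in the first, and gains no ground if it is buried in the second.

Let $X_a$ vote $b\succ c\succ\cdots\succ a$, let $X_b$ vote $c\succ a\succ\cdots\succ b$, and let $X_c$ rank $b$ first. Then $b$ wins. By Lemma \ref{lem:pair}, the voters in $X_c$ can switch to ballots beginning $a\succ b$ so that $a$ or $b$ wins. Call the resulting cyclic profile $Q_c$. Rotating the roles of the three candidates gives three cyclic profiles:
\begin{center}
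\begin{tabular}{|c|c|c|}\hline
Profile & Buried & Winner\\ \hline
$Q_a$ & $b$ and $c$ & $b$ or $c$\\
$Q_b$ & $c$ and $a$ & $c$ or $a$\\
$Q_c$ & $a$ and $b$ & $a$ or $b$\\ \hline
\end{tabular}
\end{center}

The winner of $Q_a$ is buried in $Q_a$, and so loses no ground from $Q_a$ to $Q_c$. The candidate $a$ is buried in $Q_c$, and so gains none. By Two-Sided Monotonicity, $a$ does not win at $Q_c$. Comparing $Q_b$ with $Q_c$ in the same way shows that $b$ does not win at $Q_c$. This contradicts the last row of the table. Hence $A\cap B\cap C\ne\emptyset$.

\subsection{Intersection Is Sufficient}

Conversely, suppose that all such triple intersections are nonempty. Put $s(a)=1$ if $S_{ab}\in\D_a$ for every $b\ne a$, put $s(a)=0$ otherwise, and use the threshold $0$. By (\ref{eq:empty}), at most two candidates qualify. Fix an order of the candidates. If $a$ precedes $b$, let their duel choose $a$ exactly when the set of voters with $a\succ b$ belongs to $\D_a$. This defines a runoff method, so Theorem \ref{thm:runoff} applies.

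Suppose that, for every $b\ne a$, the set of voters with $a\succ b$ belongs to $\D_a$. Then $a$ qualifies. The set of voters with $b\succ a$ is disjoint from a member of $\D_a$. It therefore cannot belong to $\D_b$, as we see by taking the whole electorate for the third set. So $a$ wins any duel, and is elected.

This guarantee applies in particular when the set of voters ranking $a$ first belongs to $\D_a$. Finally, three sets of $Q$ voters must have a common member exactly when $3(n-Q)<n$. Together with the previous subsection, this proves the following.

\begin{theorem}\label{thm:quota}
Fix $m\ge3$, the number $n$ of voters, and either ballot format. For each candidate $a$, let $\D_a$ be a nonempty family of sets of voters closed under taking supersets. The following are equivalent.
\begin{enumerate}
\item Some method satisfying SFBC and Two-Sided Monotonicity elects each candidate $a$ whenever the set of voters ranking $a$ first belongs to $\D_a$.
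\item Some method satisfying SFBC and Two-Sided Monotonicity elects each candidate $a$ whenever, for every $b\ne a$, the set of voters with $a\succ b$ belongs to $\D_a$.
\item For distinct $a,b,c$, any sets $A\in\D_a$, $B\in\D_b$ and $C\in\D_c$ have a common member.
\end{enumerate}
In particular, for $1\le Q\le n$, such a method can guarantee victory to every candidate with at least $Q$ first places if and only if $Q>2n/3$.
\end{theorem}

The third condition resembles Nakamura's condition for a simple game always to have a nonempty core \cite{nakamura}. There, any $m$ winning coalitions must intersect. Here the relevant number is three, however many candidates there are.

\section{Three Candidates}\label{sec:three}

Let $m=3$, let ballots be strict, and write $abc$ for the ballot $a\succ b\succ c$. Let $L_a$ be the fraction of voters who rank $a$ last, so that $|S_{ab}|/n=1-L_a$. Fix a method that satisfies SFBC, Monotonicity and criteria 1--4. We will show that it is a runoff method, apart from profiles where some $L_x$ equals $1/3$.

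Suppose that $z$ wins while some voter casts $kxz$. By Monotonicity, $z$ also wins if she casts $kzx$. Both ballots with $k$ first thus elect $z$. By Lemma \ref{lem:group}, none of her ballots can elect anyone else. We use this fact in two equivalent forms.
\begin{enumerate}
\item[(i)] If $z$ wins, then $z$ still wins after a voter who ranks $z$ last changes her ballot in any way.
\item[(ii)] If $z$ loses, then $z$ still loses after a voter switches to a ballot with $z$ last.
\end{enumerate}

\subsection{The Winner Has at Most a Third of the Last Places}

Suppose that $a$ wins at $\p$ and that $L_a(\p)>1/3$. One of the other candidates, say $b$, has $L_b(\p)<1/3$. For any point $\q$ of the simplex, put
\[
\Phi(\q)=L_a(\q)+\max(q_{abc}-p_{abc},0)+\max(q_{bac}-p_{bac},0).
\]
Choose nonnegative numbers $u_{abc}$ and $u_{bac}$ with sum $1/3$, proportional to $p_{abc}$ and $p_{bac}$. If both of the latter are zero, choose them arbitrarily with that sum. Extend them to a point $\uu$ of the simplex that is invariant under the rotation $a\to b\to c\to a$. Then
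\[
\Phi(\uu)=\tfrac13+\max\bigl(\tfrac13-L_c(\p),0\bigr)<L_a(\p),
\]
because $L_a(\p)>1/3$ and $L_a(\p)+L_c(\p)>2/3$.

By Decisiveness, $\uu$ lies in the closure of some victory region. By Neutrality it lies in the closure of all three. There is therefore a rational point $\q$ at which $b$ wins and $\Phi(\q)<L_a(\p)$.

Realize $\p$ and $\q$ with the same number of voters, and start from $\p$. The inequality says that the voters who rank $a$ last are numerous enough to supply all ballots of $\q$ with $a$ last, as well as any missing ballots of $\q$ with $c$ last. Let them do so. By (i), $a$ still wins.

The profile now contains all the ballots of $\q$ that do not have $b$ last. Switch the remaining voters to the ballots of $\q$ that do have $b$ last. By (ii), $b$ still loses. But we have reached $\q$, a contradiction. The winner $a$ must always have $L_a\le1/3$.

\subsection{The Remaining Choice Is a Duel}

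If no $L_x$ equals $1/3$, then one or two candidates have $L_x<1/3$, and the winner is among them. It remains to study profiles where two candidates $a$ and $b$ do. The grades are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Ballot & $acb$, $cab$ & $abc$ & $bac$ & $bca$, $cba$\\ \hline
$g(a,b)$ & $2$ & $1$ & $-1$ & $-2$\\ \hline
\end{tabular}
\end{center}

Let $P$ and $P'$ be two such profiles of the same voters. Suppose that $a$ wins at $P$ and that every grade is at least as high in $P'$. Change $P$ into $P'$ one ballot at a time. Along the way $L_a$ never rises and $L_b$ never falls, so both stay below $1/3$. Hence $L_c>1/3$ throughout, and the winner is always $a$ or $b$.

Every actual change starts from a ballot with $a$ last, or ends at a ballot with $b$ last, or turns $bac$ into $abc$. By (i), (ii) and Monotonicity respectively, $a$ continues to win. So $a$ wins at $P'$.

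For each $n$, define a duel that chooses $a$ exactly when the list of grades is, voter by voter, at least as high as in some profile of this kind won by $a$. We have just shown that this duel agrees with the method on all such profiles. Theorem \ref{thm:runoff} provides the converse.

\begin{theorem}\label{thm:three}
Let $m=3$ and let ballots be strict. Suppose that a method satisfies SFBC, Monotonicity, Anonymity, No Turnout Quota, Decisiveness and Neutrality. Then it agrees with a runoff method with score $1-L_a$ and threshold $2/3$ at every profile where no candidate has exactly a third of the last places. Conversely, this score and threshold give a monotonic SFBC method for every choice of duels.
\end{theorem}

Comparing the numbers of grades $2$ and $-2$ gives antiplurality voting. Comparing the numbers of positive and negative grades gives the two-thirds method. Theorem \ref{thm:three} assumes nothing about linearity or about the types of the boundaries.

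\section{Methods Without Monotonicity}\label{sec:half}

One might expect Small's five criteria to force a quota of at least $2/3$ on their own. We will show that they do not when $m$ is large. The construction uses a sum modulo $m$ to let a single voter name a winner, a device familiar from implementation theory \cite{saijo}. It is not meant for practical use.

\subsection{Construction}

Let $m\ge6$, and name the candidates by the residues modulo $m$. A strict ballot is determined by its first choice and by the cyclic order obtained by joining its two ends. These two data can be chosen independently. There are $r=(m-1)!$ cyclic orders. Let $n_\mu$ be the number of ballots with cyclic order $\mu$.

There are $(m-1)(m-2)\ge m$ ways to place candidates $1$ and $2$ relative to candidate $0$ in a cyclic order, and each is shared by $(m-3)!\ge3$ cyclic orders. Choose a function $\chi$ from cyclic orders onto the residues modulo $m$ that depends only on this placement.

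For a permutation $\pi$ of the candidates, the function $\mu\mapsto\chi(\pi^{-1}\mu)$ is determined by $\pi(0)$, $\pi(1)$ and $\pi(2)$. We can therefore choose a set $Z$ of $K\le3m^4$ cyclic orders on which each of these functions takes every value at least three times. Every \emph{copy} $\sigma Z$, obtained by renaming the candidates, has the same property.

Call $\mu$ \emph{heavy} if $n_\mu>Kn/r$, and call a copy \emph{light} if it has no heavy member. Fewer than $r/K$ cyclic orders are heavy. Renaming acts transitively on cyclic orders, so a random copy has fewer than one heavy member on average. A light copy therefore always exists.

Put $\theta=1/2+K^2/r$. A candidate $a$ has a \emph{claim} if, for some light copy $Y$, more than $\theta n$ ballots have $a$ first or have their cyclic order in $Y$. A candidate with more than $\theta n$ first places has a claim. A light copy accounts for at most $K^2n/r$ ballots, so a candidate with a claim has more than $n/2$ first places. There is thus at most one claim, and the method elects its holder.

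If there is no claim, we use a default. Consider the cyclic orders
\[
\alpha=(0,1,2,\dots,m-1),\qquad \beta=(1,0,2,\dots,m-1).
\]
Only translations fix $\alpha$, and $1$ is the only candidate $x$ followed in $\beta$ by $x-1$. So only the identity fixes both. Let $\pi$ be the permutation minimizing $n_{\pi\alpha}+2n_{\pi\beta}$, with ties broken in a fixed order of permutations. The default winner is
\begin{equation}\label{eq:default}
\pi\Bigl(\sum_{\mu\text{ heavy}}\chi(\pi^{-1}\mu)\bmod m\Bigr).
\end{equation}

The winner is determined by finitely many linear comparisons of ballot fractions. Distinct permutations give distinct forms $n_{\pi\alpha}+2n_{\pi\beta}$, so the minimizer is unique outside finitely many hyperplanes. When it is unique, renaming the candidates by $\sigma$ replaces $\pi$ by $\sigma\pi$ and leaves the sum in (\ref{eq:default}) unchanged. Claims are also unaffected by the names of the candidates. Criteria 1--5 follow.

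\subsection{Compliance with SFBC}

Let $x$ be the winner, and choose a voter and a candidate $k$. If there is no claim, let her put $k$ first while keeping the same cyclic order. The default and the light copies do not change, and only $k$ can acquire a claim. Then $k$ or $x$ wins.

Suppose instead that $x$ has a claim through the light copy $Y$. Remove the voter's ballot, keeping $n$ fixed in all thresholds. The copy $Y$ is still light. If some $\mu\in Y$ can receive one more ballot without becoming heavy, let her cast the ballot with first choice $k$ and cyclic order $\mu$. This ballot counts toward the claim of $x$, so $x$ wins.

Otherwise every $\mu\in Y$ becomes heavy on receiving one more ballot. Let $\pi$ be the minimizing permutation with her ballot removed. If she uses a cyclic order $\mu\in Y$ other than $\pi\alpha$ and $\pi\beta$, the form belonging to $\pi$ is unchanged and no other form decreases. So $\pi$ is still selected, and the sum in (\ref{eq:default}) increases by $\chi(\pi^{-1}\mu)$.

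Every value of this term occurs at least three times on $Y$, and only two cyclic orders were excluded. She can therefore put $k$ first and make $k$ the default. Any candidate other than $k$ who then has a claim is first on more than $n/2$ of the unchanged ballots, and so must be $x$. Again $k$ or $x$ wins, and Lemma \ref{lem:group} gives our last result.

\begin{theorem}\label{thm:half}
For every $m\ge6$ there is a method on strict ballots that satisfies SFBC and criteria 1--5 and has quota
\[
\frac12+\frac{9m^8}{(m-1)!}.
\]
\end{theorem}

This bound says nothing for small $m$, but it is below $0.53$ for $m\ge16$. So criteria 1--5 cannot replace Two-Sided Monotonicity in Theorem \ref{thm:quota}. No method defined for all electorates has a quota below $1/2$. The infimum of the quotas allowed by SFBC and Small's criteria therefore tends to $1/2$.

\section{Conclusions}

The equality of first and second place does not follow from the Type 1 geometry of a stage. For strict ballots it does follow, outside a set of measure zero, whenever a monotonic SFBC method uses only the position matrix. Once comparisons between pairs of candidates are allowed, a voter can always keep her favorite alone in first place while a supermajority of more than two thirds is sure to prevail. Under Two-Sided Monotonicity no smaller supermajority can be given this guarantee.

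Two questions remain. We do not know whether ordinary Monotonicity, together with SFBC and criteria 1--5, forces a quota of at least $2/3$ when $m\ge4$. Nor do we know whether SFBC and criteria 1--5 allow a quota of exactly $1/2$ for some $m\ge3$.

\end{document}
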